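# Width Causes Rank Collapse in Message Passing With Multiple Computational Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple computational graphs have been proposed as a remedy for rank collapse in message-passing neural networks. We ask whether this remedy depends on the number of feature channels. For linear networks with Gaussian weights it does, and more channels can only promote collapse.

Every tuple of computational graphs has a critical width, possibly infinite. Exponential rank collapse occurs almost surely from this width on and has probability zero below it. It occurs exactly when all graphs act as multiples of one matrix on a dominant invariant subspace.

For multiple averaging heads, we bound the critical width sharply and show that narrow networks can avoid over-smoothing altogether. A LeakyReLU activation cannot produce exponential over-smoothing below the critical width. For commuting graphs, we compute the growth rate exactly at every width. On a cycle with $n$ nodes, the critical width is bounded if all heads have the same drift, and is asymptotic to an explicit multiple of $n^2$ otherwise.

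## 1 Introduction

### 1.1 Motivation

Repeated message passing on a single computational graph typically drives the node representations towards a matrix of rank one. Roth (2026) traces this to the Kronecker product structure of the update and proposes sums of Kronecker products,

$$X_l=\sum_{k=1}^K A_kX_{l-1}W_k^{(l)},\qquad X_l\in\mathbb R^{n\times d}. \tag{1}$$

This form covers multi-relational splits, polynomial filters, and multi-head aggregation with fixed coefficients. Roth shows that suitable graphs and weights amplify different components in different channels. This does not determine what happens in a deep network with random weights. Roth also notes that the over-smoothing analysis for one attention head does not extend to several.

For a single graph, the rate of over-smoothing does not depend on the width $d$ (Chen et al., 2025). For several graphs, one might expect additional channels to help, since they leave room for additional components.

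### 1.2 Research Question

*For which computational graphs does a randomly initialized network (1) exhibit rank collapse, and how does the answer depend on its width?*

### 1.3 Main Contributions and Outline

Our answer rests on one mechanism. Fluctuations at finite width lower the typical growth of every component. A rank-one component loses the most, because it averages over the fewest independent weights. Widening the network removes this disadvantage.

Section 2 reviews related work and Section 3 fixes notation. In Section 4, we prove that the advantage of any component over a rank-one component is non-increasing in $d$ (Theorem 3). In Section 5, we characterize exponential rank collapse for arbitrary graphs and obtain the critical width (Theorem 5 and Corollary 6). Section 6 treats averaging heads, with and without a LeakyReLU activation (Theorems 7 and 8). Section 7 solves the commuting case and determines the critical width on long cycles (Theorems 9 and 10).

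## 2 Related Work

**A single computational graph.** Over-smoothing was analyzed by Oono and Suzuki (2020) and, for attention, by Wu et al. (2023). Roth and Liebig (2023) identified it as a special case of rank collapse. The work closest to ours is Chen et al. (2025), who use Lyapunov exponents to obtain exact over-smoothing rates at finite width. For one primitive stochastic matrix, their rate is the second largest eigenvalue modulus, independently of the weight distribution. They also show that residual connections can slow or prevent exponential over-smoothing. They do not consider several aggregation matrices with separate weights.

**Multiple graphs and heads.** Roth et al. (2024) and Roth (2026) give conditions under which one multi-relational step yields linearly independent representations. Dong et al. (2021) prove collapse for pure self-attention under norm conditions. Ayday et al. (2026) study over-smoothing with infinite width and infinitely many heads. The "rank collapse in width" of Nait Saada et al. (2024) concerns a growing number of tokens, whereas our threshold occurs on a fixed graph. We know of no earlier threshold in the number of channels for (1).

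**Products of Gaussian matrices.** Newman (1986), Forrester (2013) and Kargin (2014) computed Lyapunov exponents of real and complex Gaussian products. Huang and Hanin (2026) study how summing independent products changes their growth. We use the description of finite linear networks by Wishart matrices (see Aitchison, 2020). Lemma 1 is standard, the integral that starts the proof of Lemma 2 is of the type used by Kargin, and Lemma 4 adapts an argument of Furstenberg and Kifer (1983).

## 3 Fundamentals

The computational graphs $A_1,\dots,A_K$ are arbitrary real matrices acting on $V=\mathbb R^n$. All entries of $X_0$ and of the matrices $W_k^{(l)}\in\mathbb R^{d\times d}$ are independent standard Gaussians. Rescaling the weights does not affect collapse. By Fubini's theorem, almost sure statements hold for Lebesgue almost every fixed input.

We use Frobenius norms for representations and operator norms for linear maps. Write (1) as $X_l=T_lX_{l-1}$ and put $T_{l,m}=T_l\cdots T_{m+1}$. Let

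$$\Phi(S)=\sum_kA_kSA_k^\top ,$$

and let $r(\cdot)$ denote the spectral radius. Given the past, the columns of $X_l$ are independent centered Gaussians with covariance

$$\Sigma_l=\Phi(X_{l-1}X_{l-1}^\top). \tag{2}$$

If $\Phi$ is nilpotent, then $X_L=0$ for large $L$. Otherwise $\|X_L\|^2$ is a nonzero polynomial in Gaussians, so it is almost surely positive and its logarithm is integrable.

Let $\sigma_1\ge\sigma_2\ge\dots$ denote singular values. Rank collapse in the sense of Roth (2026) means $\sigma_2(X_L)/\sigma_1(X_L)\to0$. We call it **exponential** if

$$\limsup_{L\to\infty}\frac1L\log\frac{\sigma_2(X_L)}{\sigma_1(X_L)}<0 .$$

Put $c_d=\mathbb E\log\chi^2_d$ and $\delta_d=\log d-c_d$. Standard digamma bounds give $1/d<\delta_d<1/d+1/(3d^2)$. We use two classical results.

- For i.i.d. matrices with integrable $\log^+$ norm, $L^{-1}\log\|T_{L,0}\|$ converges almost surely to a constant in $[-\infty,\infty)$. This constant is also the limit of the expectations (Furstenberg and Kesten, 1960). For (1) we call it $\gamma_d(V)$.
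- The $i$-th Lyapunov exponent of standard Gaussian $d\times d$ matrices is $c_{d-i+1}/2$ (Newman, 1986).

We define the **amplification rate**

$$\Gamma_d(V)=2\gamma_d(V)-c_d .$$

A subspace $U$ is *invariant* if $A_kU\subseteq U$ for all $k$. The graphs then act on $U$ and on $V/U$, which defines $\Gamma_d(U)$, $\Phi_U$, and their analogues for the quotient. The zero space has rate $-\infty$. If $A_k|_U=a_kB$ for one matrix $B$ and some $a\in\mathbb R^K$, Newman's formula gives

$$\Gamma_d(U)=\log\big(|a|^2r(B)^2\big)=\log r(\Phi_U)\quad\text{for every }d. \tag{3}$$

**Lemma 1 (Growth rates).**

(a) $L^{-1}\log\|X_L\|\to\gamma_d(V)$ almost surely, and the expectations have the same limit.

(b) For every $g>\gamma_d(V)$, almost surely $\|T_{l,m}\|\le e^{g(l-m)+o(L)}$ uniformly in $0\le m\le l\le L$.

(c) For invariant $U$, we have $\Gamma_d(V)=\max\{\Gamma_d(U),\Gamma_d(V/U)\}$.

*Proof.* (a) The component $\xi_L$ of $X_0$ along a top right singular vector of $T_{L,0}$ is standard Gaussian, and $|\xi_L|\le\|X_L\|/\|T_{L,0}\|\le\|X_0\|$. Apply the Borel–Cantelli lemma, or take expectations.

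(b) Choose $p$ and $b$ so that the i.i.d. variables $\max\{\log\|T_{jp,(j-1)p}\|,-b\}$ have mean at most $pg$. By the strong law, their partial sums up to $L$ deviate from their means by $o(L)$. The at most $2p$ factors outside complete blocks contribute $e^{o(L)}$.

(c) The product is block triangular. Its off-diagonal block is a sum of $L$ terms, each consisting of a product on $U$, one off-diagonal factor, and a product on $V/U$. Apply (b) to both products. ∎

The same proof applies to any i.i.d. real or complex matrices with integrable $\log^+$ norm.

## 4 The Effect of the Width on Amplification

### 4.1 A Single Layer

For nonzero $\mu\in[0,\infty)^n$ and $w\in[0,\infty)^d$, and independent standard Gaussians $\xi$, define

$$\Delta(\mu,w)=\mathbb E\log\sum_{i,j}\mu_iw_j\xi_{ij}^2-\mathbb E\log\sum_jw_j\xi_j^2 .$$

This measures the gain of a signal with spectrum $\mu$ over a rank-one signal when the channels have weights $w$.

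**Lemma 2 (Equal channel weights minimize the gain).** We have $\Delta(\mu,w)\ge\Delta(\mu,\mathbf 1)$ and

$$0\le\Delta(\mu,\mathbf 1)-\log\sum_i\mu_i\le\delta_d-\delta_{nd}.$$

*Proof.* By scaling, assume $\sum_i\mu_i=1$. On this simplex, $\Delta(\cdot,\mathbf 1)$ is concave and symmetric. It is therefore minimal at the vertices, where it equals $0$. It is maximal at the center, where it equals $c_{nd}-\log n-c_d=\delta_d-\delta_{nd}$.

For the first claim, put $f(s)=\frac12\sum_j\log(1+w_js)$ and $h(s)=\sum_if(\mu_is)$. Both are increasing bijections of $(0,\infty)$, and $h\ge f$ by concavity. Frullani's integral and the Laplace transform of $\chi_1^2$ give

$$\Delta(\mu,w)=\int_0^\infty\big(e^{-f(s)}-e^{-h(s)}\big)\frac{ds}s=\int_0^\infty e^{-x}\log\frac1{t_w(x)}\,dx,\qquad t_w(x)=\frac{h^{-1}(x)}{f^{-1}(x)}\le1 .$$

The second equality follows by writing the bracket as $\int_{f(s)}^{h(s)}e^{-x}dx$ and exchanging the integrals.

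Fix $x$ and let $y_j=\log(1+w_jf^{-1}(x))$, so that $\sum_jy_j=2x$. Then $t=t_w(x)$ is the solution of

$$\sum_{i,j}\log\big(1+t\mu_i(e^{y_j}-1)\big)=2x .$$

Since $t\mu_i\le1$, each summand is convex in $y_j$. Replacing every $y_j$ by the mean $2x/d$ therefore does not increase the left side. This replacement gives the equation for $w=\mathbf 1$, whose left side increases in $t$. Hence $t_{\mathbf 1}(x)\ge t_w(x)$, which proves the claim. ∎

### 4.2 Repeated Layers

We now apply this comparison to one layer at a time.

**Theorem 3 (Amplification is monotone in the width).** For arbitrary computational graphs and every $d\ge1$,

$$\log r(\Phi)\le\Gamma_{d+1}(V)\le\Gamma_d(V)\le\log r(\Phi)+\delta_d-\delta_{nd}.$$

*Proof.* We may assume that $\Phi$ is not nilpotent. For nonzero diagonal matrices $D_0,\dots,D_L$, consider the modified network

$$X^D_l=Z_lD_l,\qquad Z_0=X_0,\qquad Z_l=T_lX^D_{l-1}.$$

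Put $c(D)=\mathbb E\log|D\xi|^2$ for a standard Gaussian $\xi\in\mathbb R^d$, and

$$F(D_0,\dots,D_L)=\mathbb E\log\|X^D_L\|^2-\sum_{l=0}^Lc(D_l).$$

We claim that

$$F(D_0,\dots,D_L)\ge F(I,\dots,I). \tag{4}$$

Let $Y_L$ be an independent standard Gaussian $n\times d$ matrix, and let $y=\langle X^D_L,Y_L\rangle$. Then $\mathbb E\log y^2=c_1+\mathbb E\log\|X_L^D\|^2$. Propagating backwards by $Y_{l-1}=T_l^*(Y_lD_l)$ gives $y=\langle Z_lD_l,Y_l\rangle$ for every $l$.

Fix $l$. Condition on all Gaussian matrices except the weights of layer $l$ (or $X_0$, if $l=0$) and those of layer $l+1$ (or $Y_L$, if $l=L$). Then $Z_l$ and $Y_l$ are independent, with i.i.d. centered Gaussian columns. Their covariances $\Sigma$ and $\Xi$ do not depend on $D_l$.

Given also the columns $z_j$ of $Z_l$, the variable $y$ is centered Gaussian with variance $\sum_jw_jz_j^\top\Xi z_j$, where $w_j=(D_l)_{jj}^2$. Averaging over the $z_j$, the conditional expectation of $\log y^2$ is

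$$c_1+c(D_l)+\Delta(\mu,w),$$

where $\mu$ is the spectrum of $\Sigma^{1/2}\Xi\Sigma^{1/2}$. By Lemma 2, replacing $D_l$ by $I$ does not increase $F$. Doing this for each $l$ proves (4).

In a network of width $d+1$, the choice $D_l=\operatorname{diag}(1,\dots,1,0)$ produces the network of width $d$. Dividing (4) by $L$ gives $\Gamma_d\ge\Gamma_{d+1}$.

For the outer bounds, let $\Xi_l=(\Phi^*)^{L-l}(I)$ and $\tau_l=\operatorname{tr}(\Xi_lX_lX_l^\top)$. By (2), $\operatorname{tr}(\Xi_l\Sigma_l)=\tau_{l-1}$. Lemma 2 thus gives

$$0\le\mathbb E\log\tau_l-\mathbb E\log\tau_{l-1}-c_d\le\delta_d-\delta_{nd}.$$

This also holds for $l=0$ with $\tau_{-1}=\operatorname{tr}\Phi^L(I)$. Sum over $l$ and use $L^{-1}\log\operatorname{tr}\Phi^L(I)\to\log r(\Phi)$. ∎

As $d$ grows, the rate decreases to the value $\log r(\Phi)$ predicted by second moments. By (3), a subspace on which the graphs are proportional has this rate at every width. Such a subspace can therefore only gain on its competitors.

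## 5 Rank Collapse With Multiple Computational Graphs

From now on $n,d\ge2$ and $\Phi$ is not nilpotent. Write $\gamma=\gamma_d(V)$.

### 5.1 The Dominant Subspace

Call an invariant subspace $U$ *dominant* if $\Gamma_d(V/U)<\Gamma_d(V)$. The space $V$ is dominant. So is the intersection of two dominant subspaces, because $V/(U\cap U')$ embeds in $V/U\oplus V/U'$. Hence there is a smallest dominant subspace $U_*\neq0$.

Let $u_L$ be the orthogonal projection of the rescaled first column $e^{-\gamma L}X_Le_1$ onto $U_*$.

**Lemma 4 (No direction of $U_*$ is suppressed).** For every $\varepsilon>0$,

$$\sup_{f\in U_*,\,|f|=1}\mathbb P\big(|\langle f,u_L\rangle|\le e^{-\varepsilon L}\big)\to0 .$$

*Proof.* Let $A_k'=(A_k|_{U_*})^\top$, and let $T'_l$ be the corresponding random layers. A nonzero $A'$-invariant subspace is dual to a quotient $U_*/U$, with $U\subsetneq U_*$ invariant. Minimality of $U_*$ and Lemma 1(c) give $\gamma_d(U_*/U)=\gamma$. Transposition preserves exponents, so every nonzero $A'$-invariant subspace has exponent $\gamma$.

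In particular, the $A'_k$ have no common kernel, so $T'_1Y$ is a nonzero Gaussian for each $Y\ne0$. Thus $Y\mapsto T'_1Y/\|T'_1Y\|$ defines a Feller chain on the unit sphere, and $\psi(Y)=\mathbb E\log\|T'_1Y\|$ is continuous there. We claim that

$$\inf_{\|Y\|=1}\mathbb E\log\|T'_{L,0}Y\|\ge\gamma L-o(L). \tag{5}$$

Otherwise, a weak limit of expected occupation measures is a stationary measure under which $\psi$ has mean below $\gamma$. Some ergodic component has mean $g<\gamma$. By Birkhoff's theorem, the linear space

$$\mathcal Y=\{Y:\ \limsup_L L^{-1}\log\|T'_{L,0}Y\|\le g\text{ almost surely}\}$$

is then nonzero. It is stable under right multiplication by orthogonal matrices, which span $\mathbb R^{d\times d}$. So $\mathcal Y=U'\otimes\mathbb R^d$ for some subspace $U'\neq0$. For $Y\in\mathcal Y$, Fubini's theorem gives $T_1'Y\in\mathcal Y$ for almost all weights, and hence for all. Thus $U'$ is $A'$-invariant with exponent at most $g$. This contradiction proves (5).

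Given the weights, $f^\top X_Le_1$ is centered Gaussian with standard deviation at least

$$N_L(f)=\big\|(T_{L,0}|_{U_*\otimes\mathbb R^d})^*(fe_1^\top)\big\|.$$

By (5), the nonnegative variable $\log\|T_{L,0}\|-\log N_L(f)$ has mean $o(L)$ uniformly in $f$. Markov's inequality gives $L^{-1}\log N_L(f)\to\gamma$ in probability, uniformly in $f$. The lemma follows. ∎

### 5.2 A Characterization of Rank Collapse

**Theorem 5 (Collapse requires a single effective graph).** The following are equivalent.

1. Exponential rank collapse has positive probability.
2. Exponential rank collapse occurs almost surely.
3. There are an invariant subspace $U\ne0$, a linear map $B$ on $U$, and $a\in\mathbb R^K$ such that

$$A_k|_U=a_kB\ \text{ for all }k,\qquad\Gamma_d(V/U)<\log\big(|a|^2r(B)^2\big).$$

*Proof.* Clearly 2 implies 1.

*3 implies 2.* By (3) and Lemma 1(c), $\gamma=\gamma_d(U)>\gamma_d(V/U)$. Let $m=\lfloor L/2\rfloor$ and split $X_m=Y+E$, where the columns of $Y$ lie in $U$ and those of $E$ in $U^\perp$. Then

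$$X_L=B^{L-m}YP+T_{L,m}E,\qquad P=\prod_{l=m+1}^L\sum_ka_kW_k^{(l)}.$$

The matrix $E$ represents the state of the network on $V/U$. By Lemma 1, the last term is therefore exponentially smaller than $e^{\gamma L}$.

For the first term, use $\sigma_2(P)^2\le\|\wedge^2P\|$. Newman's formula and Lemma 1(b), applied to exterior squares, give

$$\sigma_2(B^{L-m}YP)\le\|B^{L-m}\|\,\|Y\|\,\sigma_2(P)\le e^{\gamma L-(c_d-c_{d-1})L/8+o(L)}.$$

Since $c_d>c_{d-1}$ and $\sigma_1(X_L)=e^{\gamma L+o(L)}$, statement 2 follows.

*1 implies 3.* By (3), it suffices to show that the graphs are proportional on $U_*$. Let $x',x''$ be the first two columns of $X_{L+1}$. Given $X_L$ and $x'$, the vector $x''\wedge x'$ is centered Gaussian with mean squared norm $\sum_{k,j}|A_kX_Le_j\wedge x'|^2$. With probability tending to one, we thus have

$$|A_kX_Le_1\wedge x'|\le L\,|x''\wedge x'|\le L\,\sigma_1(X_{L+1})\sigma_2(X_{L+1})\quad\text{for all }k.$$

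The part of $X_L$ orthogonal to $U_*$ is exponentially smaller than $e^{\gamma L}$. Statement 1 therefore yields $\eta,p>0$ such that, for all large $L$,

$$\mathbb P\big(|A_ku_L\wedge u_{L+1}|\le e^{-\eta L}\text{ for all }k\big)\ge p. \tag{6}$$

Let $s=\dim U_*$, and take independent copies $(u^i,v^i)$ of $(u_L,u_{L+1})$ for $i=0,\dots,s$. A determinant is, up to sign, the product of the distances of each column from the span of its predecessors. By Lemmas 1 and 4, there are $\varepsilon_L\to0$ such that the following holds with probability tending to one:

- All these vectors have norm at most $e^{\varepsilon_LL}$.
- Any $s$ of the $u^i$, and any $s$ of the $v^i$, have determinant of modulus at least $e^{-\varepsilon_LL}$.

All copies satisfy the event in (6) with probability at least $p^{s+1}$. For each large $L$, we can thus fix vectors with all these properties.

Write $\approx$ for equality up to an error $e^{-\eta L+o(L)}$. By (6), $A_ku^i\approx\alpha_k^iv^i$ for some scalars $\alpha^i_k$. By Cramer's rule,

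$$u^0=\sum_{i=1}^sb_iu^i,\qquad v^0=\sum_{i=1}^sb_i'v^i,$$

where all $|b_i|$, $|b_i'|$ and their reciprocals are at most $e^{o(L)}$. Apply $A_k$ to the first identity and compare coefficients in the basis $v^1,\dots,v^s$. This gives $b_i\alpha_k^i\approx b_i'\alpha_k^0$.

Define $B_L$ by $B_Lu^i=(b_i'/b_i)v^i$ for $i\ge1$. Then $A_k|_{U_*}\approx\alpha_k^0B_L$ for all $k$. The tuples of the form $(a_kB)_k$ are the tensors of rank at most one, which form a closed set. Letting $L\to\infty$ proves statement 3. ∎

In statement 3, only $\Gamma_d(V/U)$ depends on the width. Theorem 3 therefore answers our research question.

**Corollary 6 (Critical width).** There is $d_c\in\{2,3,\dots,\infty\}$ such that exponential rank collapse has probability one for $d\ge d_c$ and probability zero for $2\le d<d_c$. The value $d_c$ is finite if and only if the graphs are proportional on some invariant subspace $U$ with $r(\Phi_{V/U})<r(\Phi_U)$.

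**Example (Multi-relational splits).** Consider a connected undirected graph with positive edge weights. Roth et al. (2024) use a strict partial order to split it into two acyclic relations $A_1,A_2$ and a remainder $A_3$. If some edge joins comparable nodes, then $d_c=\infty$. For the degree order, this covers every irregular connected graph.

To see this, view $\Phi=\sum_kA_k\otimes A_k$ as a nonnegative matrix on node pairs. The pairs $(i,i)$ lie in one communicating class. Counting closed walks at these pairs shows that $A_3\otimes A_3$ has spectral radius at least $r(A_3)^2$ on this class. There $\Phi$ is irreducible, dominates $A_3\otimes A_3$ entrywise, and differs from it. Hence $r(\Phi)>r(A_3)^2$ by the Perron–Frobenius theorem.

In statement 3, nilpotency of $A_1$ and $A_2$ would force $a_1=a_2=0$. Then $\Gamma_d(V)\le2\log r(A_3)<\log r(\Phi)$, contradicting Theorem 3.

## 6 The Effect of Multiple Averaging Heads

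Let all $A_k$ be row-stochastic, with at least one of them primitive. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. We measure smoothness by $\mathcal E(X)=\|\Pi X\|^2/\|X\|^2$, which is comparable to the normalized Dirichlet energy on a connected graph. Put

$$Q=V/\operatorname{span}(\mathbf 1),\qquad\kappa_d=\Gamma_d(Q)-\log K,\qquad q=r(\Phi_Q)/K .$$

The matrix $K^{-1}\sum_kA_k\otimes A_k$ is stochastic and primitive. Its only eigenvalue of modulus one is simple, with eigenvector $\mathbf 1\otimes\mathbf 1$. Hence $r(\Phi)=K$ and $q<1$. By Theorem 3, $\kappa_d$ is non-increasing and

$$\log q\le\kappa_d\le\log q+\delta_d-\delta_{(n-1)d}. \tag{7}$$

### 6.1 Linear Message Passing

**Theorem 7 (Over-smoothing with multiple heads).**

(a) Almost surely, $L^{-1}\log\mathcal E(X_L)\to\min\{\kappa_d,0\}$.

(b) We have $d\ge d_c$ if and only if $\kappa_d<0$. This holds whenever $d\ge1/\log(1/q)+1/3$.

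(c) If $\kappa_d>0$, there is a constant $b>0$ such that almost surely

$$\liminf_{L\to\infty}\frac1L\sum_{l=1}^L\frac{\sigma_2(X_l)}{\sigma_1(X_l)}\ge b .$$

*Proof.* (a) The line $\operatorname{span}(\mathbf 1)$ has rate $\log K$. Apply Lemma 1 to $V$ and $Q$.

(b) If $\kappa_d<0$, take $U=\operatorname{span}(\mathbf 1)$ in Theorem 5. Conversely, let $U$ satisfy statement 3 of that theorem. Then

$$\Gamma_d(V/U)<\log r(\Phi_U)\le\log K.$$

Thus $\mathbf 1\in U$, since otherwise $V/U$ contains an invariant line of rate $\log K$. The graphs are proportional on $U/\operatorname{span}(\mathbf 1)$, so this space has rate at most $\log(qK)$ by (3). Lemma 1(c) gives $\kappa_d<0$. The explicit bound follows from (7) and $\delta_d<1/(d-1/3)$.

(c) Let $N(X)$ be the largest row norm of $X$. Given $X_{l-1}$, choose $i$ maximizing $(\Sigma_l)_{ii}$. Since the heads average rows, $(\Sigma_l)_{ii}\le KN(X_{l-1})^2$. Row $i$ of $X_l$ has squared norm $(\Sigma_l)_{ii}\zeta_l$, where the $\zeta_l$ are i.i.d. with law $\chi_d^2$. Put

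$$R_l=\log\frac{N(X_l)^2}{(\Sigma_l)_{ii}\zeta_l}\ge0,\qquad s_l=\frac{\sigma_2(X_l)}{\sigma_1(X_l)}.$$

Then

$$\log N(X_l)^2-\log N(X_{l-1})^2\le\log K+\log\zeta_l+R_l .$$

The averages of the left side converge to $\log K+c_d+\kappa_d$. Hence $\liminf L^{-1}\sum_{l\le L}R_l\ge\kappa_d$.

The conditional expectations of $R_l$ and $s_l$ are continuous functions of $(\Sigma_l/(\Sigma_l)_{ii},\,i)$, which ranges over a compact set. If the second vanishes, then $\Sigma_l$ has rank one. In that case row $i$ is a longest row of $X_l$, so the first vanishes as well. By compactness, there is $C'>0$ with

$$\mathbb E[R_l\mid X_{l-1}]\le\kappa_d/2+C'\,\mathbb E[s_l\mid X_{l-1}].$$

Both variables have bounded conditional second moments. The strong law for martingale differences gives the claim with $b=\kappa_d/(2C')$. ∎

Part (c) excludes over-smoothing and rank collapse at any speed, even in probability. The next example shows that this case occurs and that (7) is sharp.

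**Example (Sharpness).** Let $n\ge3$ and $0<q<1$. For each permutation matrix $P$, take the head $\sqrt q\,P+(1-\sqrt q)\mathbf 1\mathbf 1^\top/n$. By Schur's lemma, $\Phi_Q(S)=qK\operatorname{tr}(S)I/(n-1)$. Each layer thus multiplies $\|\Pi X\|^2$ by an independent copy of $qK\chi^2_{(n-1)d}/(n-1)$.

The upper bound in (7) is therefore attained for every $d$. All heads have positive entries, so each of them over-smooths when used alone. Together they avoid over-smoothing at any given width once $q$ is close enough to one.

### 6.2 The Effect of the Activation Function

Let $\phi(x)=\max\{x,\alpha x\}$ with $0<\alpha\le1$. Near a constant state, $\phi$ acts as a diagonal matrix on the channels. This is the situation covered by (4).

**Theorem 8 (LeakyReLU cannot accelerate over-smoothing).** Suppose that some linear combination of the heads is invertible, and let $X_l=\phi(T_lX_{l-1})$. Almost surely,

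$$\limsup_{L\to\infty}L^{-1}\log\mathcal E(X_L)\ge\min\{\kappa_d,0\}.$$

In particular, exponential over-smoothing has probability zero for $d<d_c$.

*Proof.* Each $T_l$ is almost surely invertible, so every $X_m$ has a density. For each $m$, define an auxiliary process by $\tilde X_m=X_m$ and $\tilde X_l=(T_l\tilde X_{l-1})D_l$. Here $(D_l)_{jj}$ is the slope of $\phi$ at the first entry of the $j$-th column $z_j$ of $T_l\tilde X_{l-1}$.

Given the past, the $z_j$ are independent and symmetric. The sign of the first entry of $z_j$ is thus uniform and independent of $z_jz_j^\top$. The Gram matrices $\sum_j(D_l)_{jj}^2z_jz_j^\top$ therefore have the same joint law as in the linear network whose entries $(D_l)_{jj}$ are drawn uniformly from $\{\alpha,1\}$, independently of everything else.

In that network, twice the exponent on $\operatorname{span}(\mathbf 1)$ equals $\log K+\mathbb E\,c(D_l)$. Averaging (4) over the diagonal matrices shows that twice the exponent on $Q$ is at least $\Gamma_d(Q)+\mathbb E\,c(D_l)$. Since $\mathcal E$ depends only on the Gram matrix, Lemma 1 gives

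$$\lim_LL^{-1}\log\mathcal E(\tilde X_L)\ge\min\{\kappa_d,0\}\quad\text{almost surely, for every }m. \tag{8}$$

Now let $\bar x$ be the mean row of $X_{l-1}$. Every entry in column $j$ of $T_lX_{l-1}$ is a sum of two jointly Gaussian terms. The first is $(\bar x\sum_kW_k^{(l)})_j$, which is shared by the whole column and has standard deviation $\sqrt K|\bar x|$. The second has standard deviation at most $\sqrt K\|\Pi X_{l-1}\|$. The conditional probability that some column contains both signs is thus $O(\mathcal E(X_{l-1})^{1/2})$.

On the event where the theorem fails, these probabilities are summable. By the conditional Borel–Cantelli lemma, $X_l$ then agrees with one of the auxiliary processes from some layer on. By (8), this event has probability zero. ∎

## 7 Commuting Computational Graphs

### 7.1 An Exact Formula

For $\tau\in[0,1]$, let $m_d(\tau)$ be the mean of the probability density on $(0,\infty)$ proportional to

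$$e^{-(d-1)v/2}\,(1-\tau^2e^{-v})^{-1/2}. \tag{9}$$

Put $H_d(\tau)=\frac12\big(m_d(\tau)-m_d(1)\big)$. For nonzero $a\in\mathbb C^K$, let $\tau(a)=|\sum_ka_k^2|/|a|^2$.

**Theorem 9 (Exact amplification rates).** If the $A_k$ commute, then

$$\Gamma_d(V)=\max_a\big[\log|a|^2+H_d(\tau(a))\big],$$

where $a$ ranges over their nonzero joint eigenvalues.

*Proof.* Triangularize the graphs simultaneously over $\mathbb C$. By Lemma 1(c), it suffices to treat $z\mapsto z\sum_ka_kW_k$ on $\mathbb C^d$. After multiplying $a$ by a complex scalar, its real and imaginary parts are orthogonal with lengths $1$ and $t\in[0,1]$. Then $|a|^2=1+t^2$ and $\tau=(1-t^2)/(1+t^2)$. The case $t=0$ is (3), so assume $t>0$.

The real and imaginary parts of $z$ form a network on $\mathbb R^2$ with graphs $I$ and $tJ$, where $J$ is the rotation by $\pi/2$. For symmetric $S$, we have $\Phi(S)=S+t^2\operatorname{adj}S$. Let $S_l=X_lX_l^\top$ and $P_l=S_l/\sqrt{\det S_l}$. Write positive definite matrices of determinant one as

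$$P=yI+\sqrt{y^2-1}\begin{pmatrix}\cos\omega&\sin\omega\\ \sin\omega&-\cos\omega\end{pmatrix},\qquad y\ge1 .$$

Given $P_{l-1}=P$, the matrix $S_l$ is, up to scale, Wishart with $d$ degrees of freedom and covariance $\Sigma=\Phi(P)$. For $S=sP'$, the measure $(\det S)^{-3/2}dS$ is a constant multiple of $s^{-1}ds\,dy'\,d\omega'$. With respect to this measure, the Wishart density is a constant times

$$(\det\Sigma)^{-d/2}\,s^d\,e^{-s\operatorname{tr}(\Sigma^{-1}P')/2}.$$

Integrating over $s$ shows that the transition density from $P$ to $P'$ is a constant times

$$\frac{(\det\Phi(P))^{d/2}}{\big[\operatorname{tr}(\operatorname{adj}(P)P')+t^2\operatorname{tr}(PP')\big]^d}.$$

The denominator is symmetric in $P$ and $P'$. The chain is therefore reversible with respect to $(\det\Phi(P))^{-d/2}dy\,d\omega$. This measure is finite, because

$$\det\Phi(P)=(1+t^2)^2\big(\tau^2+(1-\tau^2)y^2\big).$$

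Under its normalization, $v=\log(\tau^2+(1-\tau^2)y^2)$ has density (9).

Choose an absolutely continuous law of $X_0$ that makes $P_0$ stationary. This does not change the almost sure exponent. The increments of $\frac12\log\det S_l$ are then stationary. By the Bartlett decomposition, their mean is

$$\log(1+t^2)+\tfrac12m_d(\tau)+\tfrac12(c_d+c_{d-1}).$$

Since $\|X_l\|^2=2y_l\sqrt{\det S_l}$ with $y_l$ stationary, the ergodic theorem identifies this mean with $2\gamma_d$.

Finally, for $\tau=1$ in (9), the variable $e^{-v}$ has law $\operatorname{Beta}(\frac{d-1}2,\frac12)$. Hence $m_d(1)=c_d-c_{d-1}$, and subtracting $c_d$ gives the formula. ∎

Real joint eigenvalues have $\tau=1$, so the width has no effect on their rates. For example, linear SAGE with graphs $I$ and $A_{\mathrm{rw}}$ has $d_c=2$ on every connected non-bipartite undirected graph. Among commuting graphs, the width matters only through differences in phase.

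### 7.2 Averaging Heads on a Cycle

Fix finitely supported probability distributions $p_1,\dots,p_K$ on $\mathbb Z$, one of which charges two adjacent integers. On the cycle $\mathbb Z/n\mathbb Z$, define

$$(A_kx)_i=\sum_jp_k(j)\,x_{i+j}.$$

These heads depend only on relative position and satisfy the assumptions of Section 6. We call the mean $\nu_k$ of $p_k$ its *drift*. With $\bar\nu$ the average drift, put

$$C=\frac1K\sum_k\operatorname{Var}(p_k)>0,\qquad M=\frac1K\sum_k(\nu_k-\bar\nu)^2 .$$

We also need the function

$$G(z)=\sqrt\pi\,z\,e^{z^2}\operatorname{erfc}z=\int_0^\infty e^{-w}(1+w/z^2)^{-1/2}dw,$$

which increases strictly from $0$ to $1$ on $(0,\infty)$.

**Theorem 10 (Different drifts give a quadratic critical width).**

(a) If $M=0$, then $d_c$ is bounded in $n$.

(b) If $M>0$, let $z_*$ solve $G(z_*)=2M/(2M+C)$. Then

$$\lim_{n\to\infty}\frac{d_c}{n^2}=\lambda_*:=\frac{z_*^2}{8\pi^2M}.$$

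For every $\lambda<\lambda_*$ and all large $n$, we have $\kappa_d>0$ for all $2\le d\le\lambda n^2$.

*Proof.* The joint eigenvalues on $Q$ are $a_k(\theta)=\sum_xp_k(x)e^{ix\theta}$ at the nonzero frequencies $\theta=2\pi j/n\in[-\pi,\pi]$. By Theorem 9, $\kappa_d$ is the maximum over these frequencies of

$$k_d(\theta)=\log\frac{|a(\theta)|^2}K+H_d(\tau(a(\theta))),$$

read as $-\infty$ if $a(\theta)=0$. The support assumption bounds the first term by $-b\theta^2$ for some $b>0$. Theorem 3, applied to the two-dimensional network above, gives $H_d\le H_2$ and $H_d\le\delta_d\le2/d$. Thus

$$k_d(\theta)\le-b\theta^2+2/d. \tag{10}$$

(a) After removing the common phase $e^{i\bar\nu\theta}$, we have $\operatorname{Im}a_k=O(\theta^3)$. Hence $1-\tau^2=O(\theta^6)$. The two integrals defining $m_2(\tau)$ differ from their values at $\tau=1$ by $O(\sqrt{1-\tau^2})$. Therefore $H_d\le H_2=O(|\theta|^3)$.

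So there is $\theta_0>0$ with $k_d(\theta)<0$ for $0<|\theta|\le\theta_0$ and all $d\ge2$. By (10), the other frequencies have negative rates once $d>2/(b\theta_0^2)$. Apply Theorem 7(b).

(b) The function $K^{-1}\sum_ka_k^2$ is the characteristic function of the uniform mixture of the $p_k*p_k$. This mixture has variance $2C+4M$. Consequently,

$$|a(\theta)|^2/K=1-C\theta^2+O(\theta^4),\qquad\tau^2=1-4M\theta^2+O(\theta^4).$$

Suppose that $d\to\infty$ and $(d-1)(1-\tau^2)/2\to z^2$. Substitute $w=(d-1)v/2$ in (9). By dominated convergence, the mean of $w$ tends to the mean of the density proportional to $e^{-w}(z^2+w)^{-1/2}$. Integration by parts evaluates this as $\frac12-z^2+z^2/G(z)$ for $z>0$, and as $\frac12$ for $z=0$. For $z>0$ we thus have

$$(d-1)H_d(\tau)\to z^2\big(1/G(z)-1\big).$$

Take $d=\lfloor\lambda n^2\rfloor$ with $\lambda>0$, and $\theta=2\pi j/n$ with $j\ne0$ fixed. Then

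$$\frac{k_d(\theta)}{\theta^2}\to-C+2M\left(\frac1{G\big(|j|\sqrt{8\pi^2M\lambda}\big)}-1\right).$$

If $\lambda>\lambda_*$, this limit is negative for every $j$. By (10), only boundedly many $j$ need to be considered, so $\kappa_d<0$ for large $n$.

If $\lambda<\lambda_*$, the limit is positive for $j=1$. Then $\kappa_d>0$ for large $n$, and monotonicity extends this to all smaller widths. Theorem 7(b) completes the proof. ∎

**Example (A left and a right head).** Let one head average each node with its left neighbor, and a second with its right neighbor. Then $C=M=1/4$ and $G(z_*)=2/3$. This gives $z_*\approx0.733$ and $\lambda_*\approx0.027$. Either head alone over-smooths at every width. By Theorem 7(c), the pair avoids rank collapse on long cycles for all widths from two to about $0.027n^2$.

## 8 Conclusion and Future Work

With Gaussian weights, the linear network (1) collapses exponentially exactly when its graphs reduce to a single graph on a dominant subspace. Increasing the width can make such a subspace dominant, and can never take its dominance away. For averaging heads, second moments always predict over-smoothing. On cycles with heads of different drift, this prediction is wrong until the width is quadratic in the number of nodes.

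Our results concern fixed graphs and weights at initialization. They do not cover training or attention coefficients that depend on the features. Below the critical width, Theorem 7(c) excludes collapse at every speed for averaging heads with $\kappa_d>0$, but for arbitrary graphs we exclude only exponential collapse. For LeakyReLU, we prove only one side of the threshold. Whether the nonlinear network has a critical width of its own remains open.
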